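# Competitive Inference of Probabilistic Programs in Fixed Dimension with Non-Expansive Pruning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Propagating Gaussian mixtures through a probabilistic program multiplies the number of components at every branch, and the usual pruning rules give no guarantee on the result. We show that, when the number of program variables is fixed, one deterministic algorithm competes with every small Gaussian-mixture analysis.

An *annotation* places a mixture at each program location. Its *defect*, the total variation by which it violates the flow equations of the program, bounds its output error. For a loop-free program, our algorithm approximates the unnormalized output distribution within $(2+\eta)\,\mathrm{opt}+2^{-b}$, where $\mathrm{opt}$ is the least defect attainable with $K$ components per location and $K$-bit parameters. Its running time and output size are polynomial in the program size, $K$, $1/\eta$ and $b$. The result extends to unbounded loops with a piecewise polynomial ranking supermartingale on a given box. The time then also depends polynomially on the complexity and maximum of that function, which need not be supplied, and mass outside the box is charged to the annotation.

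The main tool is a pruning operator, polynomial-time in the number of bits of precision, that is almost non-expansive towards all $K$-component mixtures at once.

## 1 Introduction

A probabilistic program combines ordinary control flow with sampling and conditioning. In the semantics of Kozen [1981] it acts on measures, and inference asks for the measure that it produces. Besides sampling, the available methods include symbolic integration [Gehr et al. 2016], quantization [Huang et al. 2021] and interval bounds [Beutner et al. 2022].

Randone et al. [2024] proposed carrying a Gaussian mixture (GM) through the program. For bounded programs, under moment-determinacy and continuity hypotheses, they proved that their Gaussian Semantics converges weakly to the exact one. Their second-order algorithm, SOGA, generates exponentially many components in the number of tests. It controls this growth by greedy merging, which lies outside their theorem. They left unbounded loops to future work.

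We cannot expect an efficient method for all programs, since high-precision inference is #P-hard with a single variable. We therefore ask a relative question: **if small Gaussian mixtures can describe what a program does, can such mixtures be found efficiently?** We prove that they can, for a fixed number of variables and for loops with a suitable ranking function.

### 1.1 Motivating Example

Consider a target that follows switching dynamics until it leaves a square.

```
x := 0; y := 0
while |x| < 5 and |y| < 5 do
    if x + y > 0 then x := x/2 - y else y := x/3 + y
    x := x + gauss(0,1); y := y + gauss(0,1)
observe(x >= 5)
```

Reaching accuracy $2^{-b}$ by unrolling takes $\Theta(b)$ iterations and creates $2^{\Theta(b)}$ paths. Yet polynomially many Gaussians suffice at every location (Section 6.2).

The obvious remedy is to replace the current mixture $f$, after each statement, by its best $K$-component approximation $h$. If $g$ is a $K$-component mixture describing the true distribution, this only gives $\|h-g\|\le 2\|f-g\|$, and the factor compounds at every step. Expansion does occur. Take $K=1$, let $g$ be a unit mass at $0$, and let $f$ have masses $0.5$ at $0$ and $0.51$ at $1$. Optimal pruning raises the error from $1.01$ to $1.51$.

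### 1.2 Proposed Approach

We allow polynomially more components and require

$$\|h-g\|\le(1+\eta)\|f-g\|+2^{-b}\qquad\text{for every $K$-component mixture } g. \tag{1}$$

An unknown $g$ is nearly polynomial on the cells of an unknown hyperplane arrangement. We do not search for that arrangement. We cut space so that *every* hyperplane crosses only a small fraction of our current residual, and we match moments on each cell. Each repetition gains one bit, until the residual is comparable to $\|f-g\|$ up to a polynomial factor. A last step, matching masses on a finer mesh, brings that factor down to $1+\eta$.

The resulting inequality is local, so it also holds in the norm weighted by a ranking supermartingale. A loop is a contraction in that norm. Pruned fixed-point iteration therefore approaches every small approximate invariant, without being given the invariant or the supermartingale.

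**Contributions.** For a fixed number of variables:

1. We compute a pruning satisfying (1), for arbitrary and possibly singular covariances, in deterministic time polynomial in the input size, $K$, $1/\eta$ and $b$ (Theorem 4.1, Corollary 4.3).
2. We obtain polynomial-time inference within a factor $2+\eta$ of the best error that a small GM annotation can certify, up to $2^{-b}$. The algorithm also outputs a valid error bound. Loops require the ranking hypothesis of Section 5 (Theorem 5.1).
3. For loop-free programs, the distributions at all locations can be computed as GMs to $b$ bits in polynomial time if and only if polynomial-size GM approximations exist (Corollary 6.2).

These are complexity results. The degrees of the polynomials grow with the dimension, and we report no implementation.

**Paper Structure.** Section 2 collects approximation tools and Section 3 defines the language. Section 4 constructs the pruning operator. Section 5 proves the main theorem, and Section 6 applies it. Sections 7 and 8 discuss related work and open questions. The appendix contains the auxiliary proofs.

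## 2 Background

**Notation.** The dimension $d$ is fixed. Constants $c$ and polynomials $\mathrm{poly}$ depend only on $d$ and may change between occurrences. Time means bit complexity. Accuracy parameters such as $\eta,\rho,\delta$ are reciprocals of positive integers.

For a signed measure $\mu$, write $\|\mu\|_U=|\mu|(U)$, and $\|\mu\|$ for the total variation norm. We identify densities with measures. The *faces* of a hyperplane arrangement are the sign classes of its defining affine functions, and its *cells* are the open faces. A hyperplane *crosses* a cell if it meets it. A *wedge* is a set $\{\ell_1>0,\ell_2>0\}$ with $\ell_1,\ell_2$ affine.

**Gaussian Mixtures and Flat Measures.** A GM is a finite nonnegative combination of possibly degenerate Gaussians. Its mass need not be one. It is *$K$-bounded* if it has at most $K$ components and all weights, means and covariance entries are ratios of $K$-bit integers.

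A *flat* is an affine subspace $A\subseteq\mathbb R^d$. We identify a $k$-dimensional flat with $\mathbb R^k$ through the first set of $k$ coordinates that parametrizes it. Let $\lambda_A$ be the resulting Lebesgue measure, or the unit mass if $k=0$. A *flat measure* is a finite sum $\sum_A f_A\lambda_A$. Every GM is one. The measures $\lambda_A$ are mutually singular, so norms add over flats.

**Splines and Semi-Algebraic Measures.** A *spline* is a flat measure on rational flats whose densities are finite sums of pieces $p\mathbf 1_\Delta$, with $p$ a rational polynomial and $\Delta$ a rational simplex. A polynomial is *level* on $C$ if $0\le\sup_Cp\le2\inf_Cp$. This property passes to subsets of $C$. A spline is level if each piece is level on its simplex.

A *semi-algebraic measure* is a flat measure on rational flats whose densities have graphs given by quantifier-free formulas over $\mathbb Q$. Polynomials are encoded densely. In a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time [Collins 1975; Basu et al. 2006]. In particular, splines are semi-algebraic measures of polynomial size.

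The following lemmas are proved in the appendix. In all of them $1\le k\le d$.

**Lemma 2.1.** *Let $C\subset\mathbb R^k$ be a convex body, $m\ge1$ and $\Lambda=2(4m^2)^d$.*

* *(a) Every polynomial $p$ of degree at most $m$ satisfies $\operatorname{vol}(C)\sup_C|p|\le\Lambda\|p\|_C$.*
* *(b) Let $\Pi_Cu$ be the polynomial of degree at most $m$ whose moments on $C$ agree with those of $u$ up to order $m$. Then $\|\Pi_Cu\|_C\le\Lambda\|u\|_C$.*
* *(c) A simplex $\Delta$ can be subdivided into $\mathrm{poly}(m,1/\kappa)$ simplices on each of which every such $p$ oscillates by at most $\kappa\sup_\Delta|p|$. For rational $\Delta$ this takes polynomial time.*

**Lemma 2.2.** *Let $g$ be a GM on $\mathbb R^k$ with at most $K$ nondegenerate components, and let $L=\log(2/\delta)$. There are an arrangement of $O(KL)$ hyperplanes and a function $\tilde g$ with $\|g-\tilde g\|\le\delta\|g\|$ such that, on each cell, $\tilde g$ is a polynomial of degree $O(L)$ with $0\le\sup\tilde g\le\frac54\inf\tilde g$. If $g$ is rational, $\tilde g$ can be computed as a level spline in polynomial time.*

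**Lemma 2.3.** *From a level spline $h$ with $n$ pieces of degree at most $m$, one can compute a rational GM within $\delta\|h\|$ of $h$ that has $n\cdot\mathrm{poly}(m,\log(2/\delta))$ components. The time is polynomial in the size of $h$ and $\log(1/\delta)$.*

**Lemma 2.4.** *Let $r$ be a semi-algebraic function supported in $[-R,R]^k$, with $|r|\le M$. In time polynomial in its size, $\log(MR)$, $1/\rho$ and $\log(1/\delta)$, one can compute:*

* *(a) $\int r$ and $\|r\|$, each within $\rho\|r\|+\delta$;*
* *(b) a finitely supported measure $X\ge0$ on $[-R,R]^k$, with rational weights and algebraic atoms, such that $\big|X(W)-\|r\|_W\big|\le\rho\|r\|+\delta$ for every wedge $W$.*

The relative accuracy in Lemma 2.4 is only inverse polynomial. We obtain high precision by applying it to ever smaller residuals.

## 3 Syntax and Exact Probabilistic Semantics

### 3.1 Syntax

A program $P$ over $x\in\mathbb R^d$ is a finite directed graph with node set $V$. Cycles are allowed. There is an entry node without parents and an exit node without children, both labelled `skip`. Each node $v$ has a statement, which defines a linear map $T_v$ on measures.

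| Statement | Action of $T_v$ |
|---|---|
| `skip` | identity |
| $x_i:=\ell(x)+\xi$, with $\ell$ affine | image measure |
| $x_i:=q(x)$, with $\deg q\le2$ | image measure |
| `observe`$(q(x)+\xi\bowtie0)$ | multiplication by $\Pr_\xi[q(x)+\xi\bowtie0]$ |
| `score`$(a,q)$, with $a>0$ | multiplication by $e^{-aq(x)^2}$ |

Here $q$ is a polynomial and ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$. The variable $\xi$ is a fresh sample from a univariate GM of mass one, possibly the constant $0$. All data are rational, and $|P|$ is the description length.

Every node other than the exit has either one child, or two children that observe complementary conditions. The latter encodes tests and probabilistic choices.

### 3.2 Supported Programs

The assignments and tests of Randone et al. [2024] take this form once intermediate values are stored in auxiliary variables. A Gaussian with variable parameters is written $x_i:=\xi;\ x_i:=x_j+x_kx_i$, and a noisy product is written $x_i:=\xi;\ x_i:=x_i+x_jx_k$.

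There are two limitations. Conditioning on a null event by evaluating a density is discontinuous in total variation, so we support it only for observations with Gaussian noise of fixed variance, through `score`. Also, a noise-free product can put mass on a curved surface, which no GM approximates in total variation. Our theorems hold for such programs, but the optimum against which they compete may be large.

### 3.3 Exact Probabilistic Semantics

A family $\mu=(\mu_v)_{v\in V}$ of measures is a measure on $V\times\mathbb R^d$. Define

$$(\mathcal T\mu)_v=T_v\Big(\sum_{u\to v}\mu_u\Big).$$

This is a sub-Markov kernel, and

$$\|\mathcal T\mu\|\le\|\mu\|-\|\mu_{\rm exit}\|. \tag{2}$$

Let $\iota$ be the unit mass at $(\mathrm{entry},0)$. The *occupation measure* is $\nu=\sum_{n\ge0}\mathcal T^n\iota$. The unnormalized output is $[\![P]\!]=\nu_{\rm exit}$. If its mass $Z$ is positive, the posterior is $[\![P]\!]/Z$.

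The *defect* of a family of finite measures is

$$\operatorname{Def}(\mu)=\|\iota+\mathcal T\mu-\mu\|.$$

It is $2$-Lipschitz in $\mu$. An *annotation* is a family of GMs, and a *$K$-annotation* is a family of $K$-bounded GMs. Every forward GM analysis of a loop-free program produces an annotation, whatever matching and pruning rules it uses. Its defect is the sum of its local approximation errors.

**Lemma 3.1.** *If $v$ lies on no cycle, then $\|\mu_v-\nu_v\|\le\operatorname{Def}(\mu)$. In particular this holds at the exit.*

*Proof.* No path visits $v$ twice, so $\sum_n\|(\mathcal T^n\alpha)_v\|\le\|\alpha\|$ for every finite signed $\alpha$. With $r=\iota+\mathcal T\mu-\mu$,

$$\sum_{n<N}\mathcal T^nr=\sum_{n<N}\mathcal T^n\iota+\mathcal T^N\mu-\mu .$$

At $v$, the left side has norm at most $\|r\|$, and the right side tends to $\nu_v-\mu_v$. ∎

The appendix shows how to execute one statement.

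**Lemma 3.2.** *Given a nonnegative spline $h$ and a node $v$, there are a semi-algebraic measure $f\ge0$ and a measure $\omega\ge0$, singular to all flat measures, with $\|T_vh-f-\omega\|\le\delta$. One can compute $f$, bounds on its support and densities, and $\|\omega\|$ in time polynomial in $|P|$, the size of $h$ and $\log(1/\delta)$.*

## 4 Non-Expansive Pruning

Let $Q=[-R,R]^d$, and let $R,M\ge1$ be integers. A *$K$-set* is the intersection of $Q$ with a union of faces of an arrangement of at most $K$ hyperplanes.

**Theorem 4.1.** *Let $f\ge0$ be a semi-algebraic measure on $Q$, with densities at most $M$ and flats of bit length at most $\beta$. One can deterministically compute a level spline $h=\mathrm{Prune}_{K,\eta,\delta}(f)$ on $Q$ such that*

$$\|h-g\|_U\le\|f-g\|_U+\eta\|f-g\|_Q+\delta(1+\|g\|) \tag{3}$$

*for every $K$-set $U$ and every GM $g$ with at most $K$ components and arbitrary real parameters.*

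*The number and degrees of the pieces are $\mathrm{poly}(K,1/\eta,\log(2/\delta))$. The size of $h$ is polynomial in these quantities, $\beta$ and $\log(MR)$, independently of the size of $f$. The time is polynomial in all these quantities and the size of $f$.*

The independence from the size of $f$ is what allows the operator to be iterated.

### 4.1 Cutting a Residual

**Lemma 4.2.** *For $r$ as in Lemma 2.4, and within the same kind of time bound, one can compute an arrangement $\mathrm{Cut}(r,\rho,\delta)$ of $\mathrm{poly}(1/\rho)$ hyperplanes, each of bit length $O(\log(2MR/\delta))$, with the following property. The cells crossed by any one hyperplane carry total $|r|$-mass at most $\rho\|r\|+\delta$.*

*Proof.* Put $(\rho',\delta')=(\rho,\delta)/(3(k+1)^2)$, and take $X$ from Lemma 2.4(b) with these accuracies. Move its atoms by at most $\zeta=\delta'/(cMR^{k-1})$ onto a dyadic grid, obtaining $X'$.

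Shifting both boundaries of a wedge inward by $\zeta$ removes $|r|$-mass at most $\delta'$. Atoms in the smaller wedge remain in the original one after rounding. Hence every wedge $W$ satisfies

$$\|r\|_W\le X'(W)+\rho'\|r\|+2\delta'.$$

The whole space is a wedge, so $\|X'\|\le2\|r\|+\delta'$.

Wedges have bounded VC dimension, and their traces on a finite set can be listed in polynomial time. The deterministic $\varepsilon$-net construction [Haussler and Welzl 1987; Matoušek 1995] therefore gives a set $S$ of $O(\rho'^{-1}\log(2/\rho'))$ atoms that meets every wedge of $X'$-mass above $\rho'\|X'\|$. Thus

$$W\cap S=\emptyset\quad\Longrightarrow\quad\|r\|_W\le3(\rho'\|r\|+\delta'). \tag{4}$$

Add the origin and the unit vectors to $S$. Output all hyperplanes spanned by $k$ affinely independent points of $S$.

Fix a hyperplane $\{\ell=0\}$. Consider the cone of affine functions that are nonnegative on $S\cap\{\ell\ge0\}$ and nonpositive on $S\cap\{\ell<0\}$. It contains $\ell$, and it is pointed because $S$ spans affinely. By Carathéodory's theorem, $\ell$ is a sum of at most $k+1$ nonzero functions $\ell_i$ on extreme rays. Each $\ell_i$ vanishes at $k$ affinely independent points of $S$, so it defines an output hyperplane.

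Each $\ell_i$ has a constant strict sign on a cell. If $\ell$ vanishes in that cell, these signs cannot all agree. The cell then lies in some wedge $\{\ell_i>0,\ \ell_j<0\}$. This wedge misses $S$, by the definition of the cone. There are at most $(k+1)^2$ such wedges, and (4) finishes the proof. ∎

### 4.2 The Operator on One Flat

Consider one flat $A$ of dimension $k\ge1$. We may assume that $\Omega=A\cap Q\subseteq[-R,R]^k$ has nonempty interior. In this subsection $f$ and $g$ are densities on $A$, and all cells are intersected with the interior of $\Omega$.

Let $m$ bound the degree in Lemma 2.2 at accuracy $\delta/4$. Let $N$ be $K$ plus the bound on the number of hyperplanes there. With $\Lambda$ as in Lemma 2.1, set

$$\rho=\frac{\eta}{1000N\Lambda^2},\qquad\kappa=\frac{\eta}{1000\Lambda^3},\qquad\delta_0=\frac{\delta}{5N},\qquad J=\lceil\log_2(1/\delta)\rceil .$$

For $C\subseteq\Omega$, put $\delta_C=\delta_0\operatorname{vol}(C)/(2R)^k$.

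**Phase 1: matching moments.** Start with $p_0=0$ and no hyperplanes. For $j=1,\dots,J$, let $r=f-p_{j-1}$ and add the hyperplanes of $\mathrm{Cut}(r,\rho,\delta_0)$. On each resulting cell $C$:

1. Compute a polynomial $p^*$ of degree at most $m$ with $\|p^*-\Pi_Cf\|_C\le\rho\|r\|_C+\delta_C$.
2. Take as candidates $0$, the old polynomial $p_{j-1}|_C$, and $p^*$ if it is level on $C$.
3. Let $p_j|_C$ be a candidate whose distance from $f$ on $C$ is at most twice the least such distance, plus $\delta_C$.

**Phase 2: matching masses.** Let $p=p_J$ and $r=f-p$. Add $\mathrm{Cut}(r,\rho,\delta_0)$ and triangulate the cells. Subdivide each simplex $\Delta$ into simplices $\sigma$ by Lemma 2.1(c). On each $\sigma$, compute $t_\sigma\ge-\int_\sigma p$ with

$$\Big|t_\sigma-\int_\sigma r\Big|\le\rho\|r\|_\sigma+\delta_\sigma .$$

Let $\varphi_\sigma$ be the probability density on $\sigma$ proportional to $p$, or the uniform density if $p=0$ there. Output $h=p+t_\sigma\varphi_\sigma$ on $\sigma$.

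Every $p_j$ is level on its cells, so $h$ is a level spline.

**Computational Cost.** Since $p_{j-1}$ is a polynomial on $C$, we have $\Pi_Cf=p_{j-1}+\Pi_Cr$. Compute a rational orthogonal basis $(\psi_i)$ of the polynomials of degree at most $m$ on $C$. Estimate each $\int_Cr\psi_i$ by Lemma 2.4(a), with relative accuracy $\rho'$. Lemma 2.1(a) and Cauchy–Schwarz give

$$\sup_C|\psi_i|\,\|\psi_i\|_C\le\Lambda\int_C\psi_i^2 .$$

Each estimate therefore contributes error at most $\rho'\Lambda\|r\|_C$, plus an additive term whose cost is logarithmic. Taking $\rho'=\rho/(\Lambda(m+1)^d)$ implements step 1.

Step 2 uses quantifier elimination. Step 3 and the numbers $t_\sigma$ use Lemma 2.4(a). An estimate below $-\int_\sigma p$ can be raised to that value without harm, because $f\ge0$.

Hyperplanes accumulate additively, so the number of pieces is as claimed. Since $0$ is a candidate, $\|p_j\|_C\le3\|f\|_C+\delta_C$. Levelness gives $p_j\le8M$, so all residuals are bounded by $8M$. The hyperplanes of every round thus have bit length $O(\log(2MR/\delta_0))$.

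It follows that each cell contains a ball of radius $2^{-\mathrm{poly}}$, and the coefficients of $p_j$ are at most $2^{\mathrm{poly}}$. We round $p^*$, before testing levelness, and $t_\sigma$ to the fixed precision allowed by $\delta_C$ and $\delta_\sigma$. None of these bit lengths depends on the size of $f$.

**Error After Phase 1.** Fix $g$ and $U$. Take $\tilde g$ from Lemma 2.2, with $\|g-\tilde g\|\le\delta\|g\|/4$. Let $\Gamma$ consist of its hyperplanes and those that define $U\cap A$, so that $|\Gamma|\le N$. Call a cell *good* if no hyperplane of $\Gamma$ crosses it, and *bad* otherwise. Put

$$e=\|f-\tilde g\|_\Omega,\qquad e_j=\|f-p_j\|_\Omega .$$

On a good cell, $\Pi_C\tilde g=\tilde g$. Hence

$$w:=\|p^*-\tilde g\|_C\le\Lambda\|f-\tilde g\|_C+\rho\|r\|_C+\delta_C .$$

If $p^*$ is level, it is a candidate with error at most $\|f-\tilde g\|_C+w$.

If it is not level, then $\sup_C|p^*-\tilde g|>\frac14\inf_C\tilde g$. Otherwise $p^*$ would lie between $\frac34\inf_C\tilde g$ and $\frac32\inf_C\tilde g$. Lemma 2.1(a) now gives $\|\tilde g\|_C\le5\Lambda w$, so the candidate $0$ has error at most $\|f-\tilde g\|_C+5\Lambda w$. In both cases,

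$$\|f-p_j\|_C\le12\Lambda^2\|f-\tilde g\|_C+10\Lambda\rho\|r\|_C+11\Lambda\delta_C .$$

On a bad cell, the old candidate gives $\|f-p_j\|_C\le2\|r\|_C+\delta_C$. By Lemma 4.2, the bad cells carry $|r|$-mass at most $N(\rho e_{j-1}+\delta_0)$. Summing over cells,

$$e_j\le12\Lambda^2e+\tfrac12e_{j-1}+(11\Lambda+2N)\delta_0 .$$

Therefore

$$e_J\le24\Lambda^2e+\delta\|f\|+(22\Lambda+4N)\delta_0. \tag{5}$$

**Error After Phase 2.** Let $\Delta$ lie in a good cell. There $s=\tilde g-p$ is a polynomial of degree at most $m$. On $\sigma\subseteq\Delta$, let $u_\sigma$ be the uniform probability density and $s_\sigma=\int_\sigma s$. Then

$$h-\tilde g=(t_\sigma-s_\sigma)\varphi_\sigma+s_\sigma(\varphi_\sigma-u_\sigma)+(s_\sigma u_\sigma-s).$$

We bound the three terms.

* Since $r-s=f-\tilde g$, the first has norm at most $\|f-\tilde g\|_\sigma+\rho\|r\|_\sigma+\delta_\sigma$.
* Since $p$ is level on $\Delta$, we have $\|\varphi_\sigma-u_\sigma\|\le2\kappa$. The second has norm at most $2\kappa\|s\|_\sigma$.
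* The third has norm at most $\kappa\operatorname{vol}(\sigma)\sup_\Delta|s|$.

Summing over $\sigma$ and using Lemma 2.1(a),

$$\|h-\tilde g\|_\Delta\le\|f-\tilde g\|_\Delta+\rho\|r\|_\Delta+3\kappa\Lambda\|s\|_\Delta+\delta_\Delta .$$

A good cell is either contained in $U$ or disjoint from it. On a bad cell we use

$$\|h-\tilde g\|_{\sigma\cap U}\le\|f-\tilde g\|_{\sigma\cap U}+\|h-f\|_\sigma,\qquad\|h-f\|_\sigma\le3\|r\|_\sigma+\delta_\sigma .$$

Lemma 4.2 and (5) now yield

$$\begin{aligned}\|h-\tilde g\|_U&\le\|f-\tilde g\|_U+(3N+1)(\rho e_J+\delta_0)+3\kappa\Lambda(e+e_J)\\&\le\|f-\tilde g\|_U+\tfrac\eta4e+\tfrac{\eta\delta}4\|f\|+\delta .\end{aligned}$$

Finally, use $\|g-\tilde g\|\le\delta\|g\|/4$ and $\|f\|\le\|f-g\|_\Omega+\|g\|$. This proves (3) on one flat.

### 4.3 Degenerate Components

*Proof of Theorem 4.1.* Let $N_0=K+\lceil4K/\eta\rceil$ and $\delta'=\delta/(4N_0)$. Estimate each mass $\|f_A\|$ within $\|f_A\|/3+\delta'$. Keep the $N_0$ flats with the largest estimates, or all of them if there are fewer. Apply Section 4.2 on each kept flat with accuracies $\eta/2$ and $\delta'$. If the flat is a point, just round its weight to a nonnegative rational within $\delta'$.

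Suppose some flat is dropped. At least $N_0-K$ kept flats have $g_A=0$, so one of them has $f$-mass at most $\|f-g\|_Q/(N_0-K)$. By the choice of the kept flats, every dropped flat has mass at most

$$\frac{2\|f-g\|_Q}{N_0-K}+3\delta'.$$

Dropping a flat with $g_A=0$ cannot increase the error on $U$. At most $K$ other flats are dropped, and together they add at most $\frac\eta2\|f-g\|_Q+3K\delta'$. Adding the bounds for the kept flats gives (3). ∎

**Corollary 4.3.** *Given a rational GM $f$ of mass at most one, one can compute a GM $h$ with $\mathrm{poly}(K,1/\eta,b)$ components that satisfies (1). The algorithm is deterministic and polynomial in the size of $f$, $K$, $1/\eta$ and $b$.*

*Proof.* Put $\delta=\min(\eta/2,2^{-b-3})$. Approximate $f$ within $\delta$ by a spline, using Lemma 2.2 on each flat, and choose $Q$ to contain its support. Apply Theorem 4.1 with accuracies $\eta/2,\delta$ and $U=Q$. Outside $Q$ nothing changes, and $\|g\|\le1+\|f-g\|$. Taking $g=0$ shows that the result has mass at most $3$. Convert it to a GM within $\delta$ by Lemma 2.3. ∎

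## 5 Competitive Approximation Theorem

We say that $P$ is *$(K,\tau)$-ranked on $Q$* if there is a function $W:V\times\mathbb R^d\to[0,\tau]$, zero outside $V\times Q$, such that:

* **H1)** for each $v$ there is an arrangement of at most $K$ hyperplanes such that, on each face intersected with $Q$, $W(v,\cdot)$ is a real polynomial of degree at most $K$;
* **H2)** $\int W(s')\,\mathcal T(s,ds')\le W(s)-1$ for all $s\in V\times Q$.

For an annotation $g$, let $g^\circ$ be its restriction to $V\times Q$. Define

$$\mathrm{opt}=\min_{g\ \text{a $K$-annotation}}\big(\operatorname{Def}(g)+2\|g-g^\circ\|\big).$$

**Theorem 5.1.** *Fix $d$. There is a deterministic algorithm that, given $P$, $\eta$ and positive integers $K,\tau,b,R$, runs in time $\mathrm{poly}(|P|,K,\tau,b,1/\eta,\log R)$ and returns an annotation $G$ and a rational $E$ with the following properties.*

* *(i) For every program, $\|G_{\rm exit}-[\![P]\!]\|\le\operatorname{Def}(G)\le E$.*
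* *(ii) If $P$ is $(K,\tau)$-ranked on $Q=[-R,R]^d$, then*

$$\|G_{\rm exit}-[\![P]\!]\|\le(2+\eta)\,\mathrm{opt}+2^{-b},\qquad E\le30\tau\,\mathrm{opt}+2^{-b}.$$

### 5.1 Satisfaction of the Hypotheses

A loop-free program is $(1,|V|)$-ranked on every box: let $W(v,x)$ be the number of nodes on a longest path from $v$. For loops, H2 is the usual ranking supermartingale condition [Chakarov and Sankaranarayanan 2013], required only inside $Q$. A nonnegative piecewise linear function satisfying it everywhere gives $\tau=O(R)$ for a fixed program. The algorithm never receives or computes $W$.

**Lemma 5.2.** *If $P$ is $(K,\tau)$-ranked on $Q$, then H2 also holds for a function $W'$ with values in $[0,2\tau]$, zero outside $V\times Q$, such that each $W'(v,\cdot)$ is constant within $Q$ on the faces of an arrangement of at most $K'=\mathrm{poly}(K,\tau)$ hyperplanes.*

*Proof.* Intersect each face from H1 with $Q$, and triangulate the closure within its affine hull. Subdivide by Lemma 2.1(c), with $\kappa=1/(2\tau)$. Add hyperplanes defining the affine hulls and facets of all the small simplices. On each new face within $Q$, the function $W$ oscillates by at most $1/2$. Let $W'$ be twice its infimum there. Then $2W-1\le W'\le2W$, so $\int W'\,d\mathcal T(s,\cdot)\le2W(s)-2\le W'(s)-1$. ∎

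### 5.2 The Algorithm

Take $K'\ge K$ as in Lemma 5.2, and set

$$\delta_1=\frac{2^{-b}}{33\tau},\qquad\delta=\frac{\delta_1}{|V|(3+K2^K)},\qquad\theta=\frac{\eta}{16\tau},$$

$$n_0=4\tau\Big\lceil\log_2\frac{2\tau|V|K2^K}{\delta_1}\Big\rceil,\qquad n_1=\Big\lceil\frac{26\tau^2}{\eta}\Big\rceil .$$

A $K$-bounded GM has flats of bit length at most $\beta=cK$ and densities at most $M=2^{cK}$. Indeed, in the coordinates of its flat, each covariance matrix has determinant at least $2^{-O(K)}$. Let $\mathrm{Clip}$ restrict a semi-algebraic measure to $Q$, delete its flats of bit length above $\beta$, and replace each density $f_A$ by $\min(f_A,M)$.

1. Set $h_0=0$.
2. For $0\le n<n_0+n_1$ and each $v$, use Lemma 3.2 with accuracy $\delta$ to obtain the semi-algebraic part $f_{n,v}$ of $(\iota+\mathcal Th_n)_v$. Set
 $$h_{n+1,v}=\mathrm{Prune}_{K',\theta,\delta}\big(\mathrm{Clip}(f_{n,v})\big).$$
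3. Let $\bar h$ be the average of $h_n$ over $n_0\le n<n_0+n_1$.
4. Convert $\bar h$ to an annotation $G$ with $\|G-\bar h\|\le\delta_1$, by Lemma 2.3.
5. Compute $E_0$ with $\operatorname{Def}(\bar h)\le E_0\le2\operatorname{Def}(\bar h)+\delta_1$. Return $G$ and $E=E_0+2\delta_1$.

For step 5, Lemma 3.2 expresses $\operatorname{Def}(\bar h)$ as $\sum_v(\|f_v-\bar h_v\|+\|\omega_v\|)$, up to any chosen additive error. Lemma 2.4(a), with $\rho=1/3$, estimates these norms flat by flat.

### 5.3 Proof of Theorem 5.1

Theorem 4.1 bounds the sizes of all iterates by one polynomial, whether or not $P$ is ranked. This gives the running time. Part (i) follows from Lemma 3.1 and $\operatorname{Def}(G)\le\operatorname{Def}(\bar h)+2\delta_1$.

For (ii), let $g$ attain $\mathrm{opt}$. Put

$$D=\mathrm{opt},\qquad D_1=D+\delta_1,\qquad e_n=h_n-g^\circ,\qquad r=\iota+\mathcal Tg^\circ-g^\circ .$$

Then $\|r\|\le D$, and $F_n=\iota+\mathcal Th_n$ satisfies $F_n-g^\circ=\mathcal Te_n+r$.

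**One iteration.** Discarding the singular part $\omega$ cannot increase the distance to $g_v$ on any set. Nor can clipping on any subset of $Q$, by the choice of $\beta$ and $M$. Since $\|g_v\|\le K2^K$, Theorem 4.1 gives, for every $K'$-set $U$,

$$\|e_{n+1,v}\|_U\le\|F_{n,v}-g_v\|_U+\theta\|F_{n,v}-g_v\|_Q+\delta_1/|V| .$$

Let $w$ be a weight with values in $[0,\bar w]$ whose sets $\{w(v,\cdot)>t\}$, for $t\ge0$, are $K'$-sets. Integrating over $t\in[0,\bar w]$ and summing over $v$ gives

$$\int w\,d|e_{n+1}|\le\int w\,d|\mathcal Te_n|+\bar w\big(D_1+\theta(\|e_n\|+D)\big). \tag{6}$$

**Contraction.** Take $w=W'$ from Lemma 5.2, and let $a_n=\int W'\,d|e_n|$. By H2, $W'\ge1$ on $V\times Q$, which supports $e_n$. Hence

$$\|e_n\|\le a_n\le2\tau\|e_n\|,\qquad\int W'\,d|\mathcal Te_n|\le a_n-\|e_n\| .$$

Since $2\tau\theta\le1/2$, inequality (6) becomes

$$a_{n+1}\le a_n-\tfrac12\|e_n\|+3\tau D_1\le\Big(1-\frac1{4\tau}\Big)a_n+3\tau D_1. \tag{7}$$

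We have $a_0\le2\tau|V|K2^K$. The choice of $n_0$ therefore gives $a_n\le12\tau^2D_1+\delta_1\le13\tau^2D_1$ for $n\ge n_0$.

Write $\operatorname{avg}$ for the average over $n_0\le n<n_0+n_1$. Telescoping the first inequality of (7) gives

$$\operatorname{avg}\|e_n\|\le6\tau D_1+\frac{26\tau^2D_1}{n_1}\le7\tau D_1. \tag{8}$$

Thus $\operatorname{Def}(\bar h)\le D+14\tau D_1\le15\tau D_1$, and $E\le30\tau D_1+3\delta_1\le30\tau D+2^{-b}$.

**Error at the exit.** Now take $w=\mathbf 1_{V\times Q}$ in (6) and use (2):

$$\|e_{n,\rm exit}\|\le\|e_n\|-\|e_{n+1}\|+D_1+\theta(\|e_n\|+D).$$

Averaging and using (8),

$$\|\bar h_{\rm exit}-g^\circ_{\rm exit}\|\le\frac{13\tau^2D_1}{n_1}+D_1+8\tau\theta D_1\le(1+\eta)D_1 .$$

Lemma 3.1 gives $\|g^\circ_{\rm exit}-[\![P]\!]\|\le D$. Together with step 4, the error is at most $(2+\eta)D+3\delta_1\le(2+\eta)D+2^{-b}$. ∎

## 6 Applications

### 6.1 Loop-Free Programs

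**Corollary 6.1.** *For fixed $d$ and loop-free $P$, one can compute in time $\mathrm{poly}(|P|,K,b,1/\eta)$ a GM whose distance from $[\![P]\!]$ is at most*

$$(2+\eta)\min_{g\ \text{a $K$-annotation}}\operatorname{Def}(g)+2^{-b}.$$

*Proof.* Take $R=c2^K(K+b+|V|)$. By Gaussian tail bounds, every $K$-annotation has mass at most $2^{-b-4}$ outside $Q$. Apply Theorem 5.1 with $\tau=|V|$ and precision $b+1$. ∎

By Lemma 2.3, an annotation by histograms on arbitrary rational simplices converts to a GM annotation within $2^{-b}$, with polynomial overhead. So the algorithm also competes with all adaptive quantizations of that kind.

We can also state the result in terms of the exact distributions alone. Let $K^*(P,\gamma)$ be the least $K$ such that every $\nu_v$ is within $\gamma$ of a $K$-bounded GM, or $\infty$ if there is none.

**Corollary 6.2.** *Fix $d$ and consider loop-free programs.*

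* *(a) For a family of programs, GMs within $2^{-b}$ of all the $\nu_v$ can be computed in time $\mathrm{poly}(|P|,b)$ if and only if $K^*(P,2^{-b})\le\mathrm{poly}(|P|,b)$. Here the polynomials may depend on the family.*
* *(b) If $Z>0$ and $0<\varepsilon\le1$, a GM within $\varepsilon$ of the posterior can be computed in time polynomial in $|P|$, $\log(1/(\varepsilon Z))$ and $K^*\big(P,\varepsilon Z/(480|V|^2)\big)$. Neither $Z$ nor $K^*$ need be known.*

*Proof.* Use $R$ as above, $\tau=|V|$ and $\eta=1$. Since $\operatorname{Def}(\nu)=0$, every $K\ge K^*(P,\gamma)$ gives $\mathrm{opt}\le2|V|\gamma+2^{-b}$. Hence

$$E\le60|V|^2\gamma+31|V|2^{-b}.$$

By Lemma 3.1, $E$ bounds the error at every node. Increasing the precision by $O(\log|V|)$ bits proves the "if" part of (a). The converse holds because the output must be written down.

For (b), run the algorithm with $K=b=1,2,4,\dots$ until $E<\varepsilon\|G_{\rm exit}\|/2$. After normalization, the error is at most $2E/\|G_{\rm exit}\|<\varepsilon$. The test succeeds as soon as $E\le\varepsilon Z/4$, which happens within the stated bound. ∎

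The requirement at intermediate nodes cannot be dropped unless $\mathrm{FP}=\#\mathrm P$. A one-variable program can add up $a_1\xi_1,\dots,a_n\xi_n$ for fair bits $\xi_j$, compare the sum with a threshold, and return $0$ or $1$. Its output is an $(n+1)$-bounded GM. Computing it within $2^{-n-2}$ counts the solutions of a knapsack instance.

### 6.2 Loops with Gaussian Noise

A *smoothing node* ends a straight-line block that adds a standard Gaussian to each of $x_1,\dots,x_d$ in turn. Call $P$ *$s$-smoothed* if it uses only `skip`, affine assignments and affine conditions $\ell(x)\bowtie0$, and every path with $s$ nodes contains a smoothing node.

**Corollary 6.3.** *Fix $d$ and $s$. Let $P$ be $s$-smoothed and $(K,\tau)$-ranked on $Q=[-R,R]^d$, and let $\gamma$ be the probability that a run leaves $Q$. Then a GM within $3\gamma+2^{-b}$ of $[\![P]\!]$ can be computed in time polynomial in $|P|,K,\tau,R$ and $b$.*

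*Proof.* Let $\nu'=\sum_n(\mathbf 1_Q\mathcal T)^n\iota$. Then $\|\nu'\|\le\tau$ by H2, and $\operatorname{Def}(\nu')=\gamma$. It suffices to show that some annotation $g$ of polynomial size lies within $2^{-b-5}$ of $\nu'$. After increasing $K$ to that size, $\mathrm{opt}\le\gamma+4\|g-\nu'\|$, and Theorem 5.1 applies with $\eta=1$ and precision $b+1$.

At a smoothing node, $\nu'_v=\mathbf 1_Q\cdot(\mu*\mathcal N(0,I))$, where $\mu$ is supported on $Q$ and has mass at most $\tau$. For $y\in Q$, the density of $\mathcal N(y,I)$ varies by a factor of at most $1.1$ on subcubes of $Q$ of side $1/(cR)$. Taylor expansion of the exponential approximates it on $Q$, with relative error $\delta$, by a polynomial of degree $O(R^2+\log(1/\delta))$. Integrate against $\mu$, add a negligible positive constant and round. This gives a level spline of polynomial size, and Lemma 2.3 gives a GM.

Every other $\nu'_v$ is a sum of at most $s|V|^s$ terms. Each arises from $\iota$ or from a smoothing node by at most $s$ statements and restrictions to $Q$. Affine assignments preserve GMs. Restrictions by affine conditions are handled by Lemma 2.2, cutting the pieces, and Lemma 2.3. Each of these boundedly many steps increases the size polynomially, and their errors add. ∎

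In the example of Section 1.1, each iteration ends outside the square with probability bounded below. So there is a ranking function that depends only on the node and on the tests $|x|<5$ and $|y|<5$, with $\tau=O(1)$. Taking $R=O(b)$ makes $\gamma\le2^{-b}$. The output distribution is therefore computed to $b$ bits in time $\mathrm{poly}(b)$.

## 7 Further Related Work

**Inference.** Alternating exact steps with projections goes back at least to Boyen and Koller [1998]. Their analysis assumes a bound on each projection error, together with mixing. We assume only that a good annotation exists, and a ranking function for loops. Guaranteed bounds for continuous models have been obtained from grids [Abate et al. 2010] and interval traces [Beutner et al. 2022]. We know of no earlier method whose cost is polynomial in the size of the best GM description and in the number of bits of precision.

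**Loop Invariants.** Occupation measures were introduced into program verification by Sharir et al. [1984]. Haase et al. [2026] synthesize occupation invariants for discrete programs by template-based heuristics. Theorem 5.1 is a polynomial-time relative completeness result for approximate GM invariants of ranked programs in fixed dimension.

**Gaussian Mixture Reduction.** Practical reduction methods merge or optimize components [Runnalls 2007; Zhang et al. 2020]. Ma et al. [2024] determine worst-case approximation rates for univariate location mixtures, using local moment matching.

The closest algorithmic result is that of Liu et al. [2022]. From samples of a univariate density within $\varepsilon$ of a $K$-component GM, they find $\tilde O(K)$ components with error $\tilde O(\varepsilon)$ in time $\mathrm{poly}(K/\varepsilon)$. Corollary 4.3 needs an explicit input and uses more components. It works in any fixed dimension, runs in time polynomial in $\log(1/\varepsilon)$, and has the factor $1+\eta$ needed for iteration. Lemma 2.3 is a multivariate relative of their Gaussian approximation of an interval. Piecewise polynomial approximation of Gaussians, as in Lemma 2.2, is standard [Chan et al. 2014].

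**Origins of the Tools.** Bousquet et al. [2019] construct a density that is almost as close as the target to every member of a finite class, in a statistical setting with additive error. Coarsening within an iteration is central to adaptive wavelet methods [Cohen et al. 2001], and Bachmayr and Schneider [2017] exploit non-expansive thresholding. The duality argument of Lemma 4.2 follows the half-space containers of Braverman et al. [2021]. Inverting a positive operator close to the identity, as in Lemma 2.3, is a known device for positivity certificates [Fang and Fawzi 2021].

## 8 Conclusions

In fixed dimension, for loop-free and ranked programs, finding an accurate GM analysis is only polynomially harder than writing one down. The reason is that pruning can be made almost non-expansive towards all small mixtures simultaneously, at a cost polynomial in the number of bits of precision.

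Three questions remain. The first is whether the number of components can be made nearly linear in $K$. The second is whether a bound on the expected running time can replace H1 and H2. The third is whether any such guarantee holds with polynomial dependence on the dimension.

## A Auxiliary Proofs

### A.1 Proof of Lemma 2.1

(a) Let $|p|$ attain its maximum at $x_0\in C$. Markov's inequality bounds the derivative of $t\mapsto p(x_0+t(y-x_0))$ on $[0,1]$ by $2m^2\sup_C|p|$, for every $y\in C$. Thus $|p|\ge\frac12\sup_C|p|$ on $x_0+(C-x_0)/(4m^2)$. Integrate over this set.

(b) Let $p=\Pi_Cu$. By Cauchy–Schwarz and (a),

$$\|p\|_C^2\le\operatorname{vol}(C)\int_Cp^2=\operatorname{vol}(C)\int_Cup\le\Lambda\|u\|_C\|p\|_C .$$

(c) Map $\Delta$ to the standard simplex. There $\sup|\nabla p|\le cm^2\sup|p|$ [Wilhelmsen 1974]. Cut by a grid of mesh $\kappa/(cm^2)$ and triangulate. ∎

### A.2 Proof of Lemma 2.2

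Assume $\delta\le1/100$. In suitable affine coordinates, a component is $a\,e^{-|y|^2/2}$. Discard it outside the cube $|y_i|\le c\sqrt L$, losing at most a fraction $\delta/2$ of its mass. With $O(L)$ hyperplanes, cut the cube into subcubes on which $|y|^2/2$ varies by at most $1/10$.

On the whole cube, the Taylor polynomial of $e^{-t}$ of degree $O(L)$, evaluated at $t=|y|^2/2$, has relative error at most $\delta/4$. The approximation therefore satisfies $\sup\le\frac54\inf$ on each subcube. This inequality is preserved when we sum the components over the common arrangement.

For rational data, an $LDL^{\mathsf T}$ factorization gives rational coordinates in which the exponent is $\sum_ia_iy_i^2$, with rational $a_i\in[1,4]$. The same construction applies. Only the factor $a$ needs rounding, to relative error $\delta/8$. ∎

### A.3 Proof of Lemma 2.3

Point masses are already Gaussians. By affine invariance, it suffices to treat one piece $p\mathbf 1_\Delta$ on the standard simplex, with barycentric coordinates $z_0,\dots,z_k$.

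**Positive coefficients.** The Bernstein operator is $B_nu(x)=\mathbb E\,u(Y/n)$, where $Y$ is multinomial with parameters $n$ and $z(x)$. It preserves the polynomials of degree at most $m$. On that space, the gradient bound in A.1 gives

$$\sup_\Delta|B_nu-u|\le cm^2n^{-1/2}\sup_\Delta|u| .$$

Choose $n=O(m^4)$ so that the factor is at most $1/4$. Then $u=B_n^{-1}p$ exists and $\sup|u-p|\le\frac13\sup p$. Since $p$ is level, $u\ge0$ on $\Delta$. Hence

$$p=\sum_{|\alpha|=n}c_\alpha z^\alpha,\qquad c_\alpha\ge0,\qquad\sum_\alpha c_\alpha\le c(k+1)^n\|p\|_\Delta .$$

The coefficients are found by rational linear algebra.

**One truncated power.** Let $\zeta=2^{-J}$ and $B=c(n+J)$. For $0\le a\le n$, put

$$v_a(t)=\frac1{I_a}\int_{1/2}^{2/\zeta}s^{-a-1}e^{-B(st-1)^2}ds,\qquad I_a=\int_{1/2}^2y^{-a-1}e^{-B(y-1)^2}dy .$$

Note that $I_a\ge2^{-a-1}/(e\sqrt B)$. Let $m_a(t)$ be the part of $v_a(t)$ coming from $st\in[1/2,2]$. The substitution $y=st$ shows that $m_a$ vanishes outside $(0,4]$, lies between $0$ and $t^a$ there, and equals $t^a$ on $[\zeta,1]$. The remaining part is at most $2^{a+2}e^{-B/4}/(\zeta I_a)$, which is at most $\zeta$ when $c$ is large.

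Apply Gauss–Legendre quadrature on each dyadic interval of $s$. Its weights are positive. Its error decays geometrically in the number of nodes for an integrand that is bounded and analytic in a fixed Bernstein ellipse [Trefethen 2013, Theorem 19.3]. Here $\operatorname{Re}\big((st-1)^2\big)\ge-1/3$ whenever $|\operatorname{Im}s|\le\frac12\operatorname{Re}s$, for every real $t$. So $O(B)$ nodes per interval give a positive sum $u_a$ of Gaussian functions of $t$ with $\sup_{\mathbb R}|u_a-v_a|\le\zeta$.

For $|t|\ge8$, every node has $|st-1|\ge|t|/4$, which gives $u_a(t)\le\zeta e^{-t^2}$. Consequently, on all of $\mathbb R$,

$$|u_a(t)-m_a(t)|\le c\zeta e^{-t^2},\qquad m_a(t)\le c4^ae^{-t^2}.$$

**Products.** The function $\prod_iu_{\alpha_i}(z_i)$ is a GM, because the linear parts of the $z_i$ span the dual space. It is within $c4^n\zeta$ in $L^1$ of $\prod_im_{\alpha_i}(z_i)$. The latter is supported in $\Delta$ and is at most $1$. It equals $z^\alpha$ on $\Delta$ outside a set of volume $c\zeta$.

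Summing over $\alpha$, the error is at most $c(4k+4)^n\zeta\|p\|_\Delta$. Taking $J=O(n+\log(2/\delta))$ makes this at most $\frac\delta2\|p\|_\Delta$. All nodes, weights and inverse covariances are bounded by $2^{\mathrm{poly}(n,J)}$ and computable in polynomial time. Rounding to polynomially many bits therefore costs at most another $\frac\delta2\|p\|_\Delta$. ∎

### A.4 Proof of Lemma 2.4

We prove a more general claim. Let $A\subseteq[-R,R]^n$ be semi-algebraic, and let $(W_y)$ be a semi-algebraic family of sets. Fix $n$ and the number of parameters $y$. Then, in time polynomial in the input size, $\log R$, $1/\rho$ and $\log(1/\delta)$, one can compute a finitely supported $X\ge0$ on $A$ such that

$$|X(W_y)-\operatorname{vol}(A\cap W_y)|\le\rho\operatorname{vol}(A)+\delta\qquad\text{for all }y .$$

The lemma follows by applying the claim to the regions under $r_+$, $r_-$ and $|r|$, with cylinders over wedges, and projecting.

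We use induction on $n$. The case $n=0$ is trivial. A cylindrical decomposition writes $A$, up to a null set, as polynomially many disjoint bands

$$\{(x,t):x\in B,\ l(x)<t<u(x)\}.$$

Discard the parts where $u-l$ is below a threshold, chosen so that the total lost volume is at most $\delta/2$. Split each remaining base into polynomially many sets $B'$ on which $H\le u-l<(1+\rho/4)H$, for a rational $H$.

Each vertical line meets $W_y$ in at most $s$ intervals or points, where $s$ is polynomial in the formula size. Let $N=\lceil4s/\rho\rceil$ and

$$\phi_j(x)=\Big(x,\ l(x)+\frac{j-1/2}{N}\big(u(x)-l(x)\big)\Big),\qquad1\le j\le N .$$

The length of the part of the fibre over $x$ that lies in $W_y$ differs from $\frac HN\#\{j:\phi_j(x)\in W_y\}$ by at most $\frac\rho2(u-l)(x)$. So the volume of $W_y$ within the band over $B'$ is

$$\frac HN\sum_j\operatorname{vol}\big(B'\cap\phi_j^{-1}W_y\big),$$

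up to $\rho/2$ times the volume of that band.

Apply the induction hypothesis to each pair $(B',\phi_j^{-1}W_y)$, with relative accuracy $\rho/2$. Lift the atoms by $\phi_j$ and multiply the weights by $H/N$. The relative errors add up to at most $\frac\rho2\operatorname{vol}(A)$. The additive accuracies can be chosen to contribute at most $\delta/2$.

All sets and atoms are defined using boundedly many quantified variables, and the recursion has bounded depth. The total time is therefore polynomial. ∎

### A.5 Proof of Lemma 3.2

**Observations and scores.** These multiply $h$ by $\psi(q(x))$, where $\psi$ is a Gaussian function or a combination of step functions and normal distribution functions. Taylor expansion on a central interval, with constants in the tails, approximates $\psi$ uniformly within $\delta/(1+\|h\|)$ by a piecewise polynomial $\tilde\psi$ of polynomial size. Jumps and their values are kept exactly. Take $f=\max(\tilde\psi(q),0)\,h$ and $\omega=0$.

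**Affine assignments.** The image of a spline under a rational affine map is a spline that can be computed exactly. Indeed, in suitable rational coordinates, the map forgets some coordinates and then embeds. When one coordinate is forgotten, the image of a simplex splits into boundedly many polytopes over which the fibre has affine endpoints. Integrating a polynomial between these endpoints gives a polynomial.

Now replace the law of $\xi$ by a spline, using Lemma 2.2, and take the image of its product with $h$. Again $\omega=0$.

**Quadratic assignments.** Treat each flat $A$ of $h$ separately.

Suppose first that $A$ is parallel to the $i$-th axis and that $\partial_iq$ is not identically zero on $A$. The assignment maps $A$ into itself. Remove the set $\{|\partial_iq|\le\zeta\}$. Since $\partial_iq$ is a nonzero rational affine function on $A$, some $\zeta=2^{-\mathrm{poly}}$ makes the total removed mass at most $\delta$. On the rest, each point has at most two preimages. The image density is the sum of $h_A/|\partial_iq|$ over them, which is bounded and semi-algebraic.

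Otherwise, $q$ agrees on $A$ with $\tilde q\circ\pi$, where $\pi$ forgets $x_i$ and $\tilde q$ is a polynomial on $\pi A$. Compute the image of $h_A\lambda_A$ under $\pi$, and lift it to the graph $\mathcal G$ of $\tilde q$. If $\tilde q$ is affine, the result is a spline.

If $\tilde q$ is not affine, add the result to $\omega$. Its mass is the rational number $\|h_A\|$. To check singularity, let $B$ be any flat. If $B\not\subseteq\mathcal G$, then $\lambda_B(\mathcal G)=0$. If $B\subseteq\mathcal G$, then $\tilde q$ is affine on $\pi B$, so $\pi B$ is a proper subflat of $\pi A$, and the lifted measure gives $B$ no mass.

Each flat thus receives splines and at most one term from the first case. Their sum has a semi-algebraic description of polynomial size. ∎
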